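# Second-order linearity of Wilcoxon statistics in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $R_i(\mathbf t)$ be the rank of $e_i-\mathbf t^\top\mathbf x_i/\sqrt n$, where $e_1,\dots,e_n$ are i.i.d. and $\mathbf t\in\mathbb R^p$. For fixed $p$, Omelka (2007) proved that the centered increments of $n^{-1}\sum c_iR_i(\mathbf t)$ equal a random linear function up to $o_p(1)$, uniformly on a fixed ball. We let $p$ and the radius $M$ of the ball grow with $n$. Assume that the error density is bounded and Hölder of order $1/2$ in $L_2$, that the design is nondegenerate with bounded fourth moments in all directions, and that the $c_i$ have bounded moments of every order. Then the expansion holds on a fixed ball if and only if $p^2/n\to0$. If, moreover, the density has a square integrable derivative and the design has bounded fifth moments, it holds on the ball of radius $\sqrt p$ if and only if $p^3/n\to0$. Under these stronger conditions the remainder has the exact order $(pM/\sqrt n)^{1/2}$, provided this quantity is bounded and $1\le M=O(n^{1/6})$. The lower bound applies to every approximation by a sum of independent processes. We apply the results to the $R$-estimator and to the length of a rank confidence interval.

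**Keywords** Rank statistics · Asymptotic linearity · Increasing dimension · U-processes

## 1 Introduction

Suppose that we observe
$$Z_i=\beta_0+\boldsymbol\beta^\top\mathbf x_i+e_i,\qquad i=1,\dots,n,$$
with known $\mathbf x_i\in\mathbb R^p$ and independent errors having a common distribution function $F$. The Wilcoxon $R$-estimator $\hat{\boldsymbol\beta}$ minimizes the dispersion $\sum_{i<j}|Z_i-Z_j-\mathbf b^\top(\mathbf x_i-\mathbf x_j)|$ of Jaeckel (1972). The partial derivatives of this function are linear rank statistics of the residuals, so inference rests on the behaviour of such statistics for $\mathbf b$ near $\boldsymbol\beta$.

Jurečková (1971) proved that they are uniformly asymptotically linear. For $p=1$, Jurečková (1973) showed that the magnified error of this approximation is again linear, with a Gaussian slope. Signed ranks and other scores were treated by Antille (1976), Hušková (1980), Puri and Wu (1985) and Kersting (1987), and Arcones (1996) has related results for U-quantiles. Omelka (2007) obtained the second-order expansion for every fixed $p$; see also Omelka (2006, 2008).

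For growing $p$, Tu et al. (2026) give a first-order representation of rank estimators with general scores. For Wilcoxon scores and random sub-Gaussian designs, its remainder is $O_p((p\log n)^{3/2}/n)$, which does not resolve the second-order term. The main obstacle to a second-order expansion is a degenerate U-process whose standard deviation is of order $n^{-1/4}$ on a fixed ball. The general maximal inequalities of Nolan and Pollard (1987), Chen and Kato (2020) and Fan et al. (2020) multiply this standard deviation by a factor of order at least $p$. They therefore do not reach beyond $p=o(n^{1/4})$.

We show that for the Wilcoxon process the correct factor is $\sqrt p$, with no logarithm. Under moment conditions on the design and on the constants of the statistic, Omelka's expansion then holds exactly when $p=o(n^{1/2})$. Our conditions on $F$ for this result are weaker than his and allow jumps in the density. For smoother densities we also treat growing balls, which are needed because $\sqrt n\,|\hat{\boldsymbol\beta}-\boldsymbol\beta|_2$ is of order $\sqrt p$, and we find the exact order of the remainder. Our moment conditions are stronger than those Omelka needs for fixed $p$; his designs are covered separately by Theorem 2.4.

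Section 2 gives the assumptions, the theorems and a counting lemma. Section 3 treats the projection of the process and Section 4 its degenerate part. Section 5 proves the lower bound and completes the proofs. Section 6 contains the applications.

## 2 Notations, assumptions, theorems

### 2.1 Notations

The dimension $p$, the radius $M\ge1$, the constants $c_i$ and the vectors $\mathbf x_i$ may depend on $n$. The distribution $F$ is fixed and has a density $f$. Put $\gamma=\int f^2$, $T=\{\mathbf t\in\mathbb R^p:|\mathbf t|_2\le M\}$ and $\|Y\|_T=\sup_{\mathbf t\in T}|Y(\mathbf t)|$. We abbreviate
$$d_i=d_i(\mathbf t)=\frac{\mathbf t^\top\mathbf x_i}{\sqrt n},\quad d_{ij}=d_i-d_j,\quad c_{ij}=c_i-c_j,\quad w_i=1+c_i^2,$$
$$h=\frac M{\sqrt n},\qquad \delta_n=ph=\frac{pM}{\sqrt n}.$$
Note that $c_{ij}^2\le w_iw_j$. We study the processes
$$\tilde S_n(\mathbf t)=\frac1n\sum_{i,j}c_i\,\mathbb I\{e_i-d_i\ge e_j-d_j\},\qquad T_n(\mathbf t)=\tilde S_n(\mathbf t)-\tilde S_n(\mathbf 0),\qquad Y_n=T_n-\mathbf ET_n,$$
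and the linear process
$$L_n(\mathbf t)=-\frac{\mathbf t^\top}{\sqrt n}\sum_{i=1}^n\Big(c_i\mathbf x_i+\frac1n\sum_{j=1}^nc_j\mathbf x_j\Big)(f(e_i)-\gamma).$$
The letters $C,\kappa$ denote positive constants that do not depend on $n$ and may change from line to line. The variables $e_i'$ are independent copies of the $e_i$, and $\sigma_i,\sigma_i'$ are independent random signs. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$.

### 2.2 Assumptions

Let $\omega(s)^2=\int[f(y+s)-f(y)]^2dy$ and $\frac12\le\alpha\le1$.

**(F.1)** $f$ is bounded.

**(F.2$_\alpha$)** $\omega(s)\le C|s|^\alpha$ for all $s$.

Every density of bounded variation, such as the exponential or the uniform, satisfies (F.1) and (F.2$_{1/2}$). Both conditions hold with $\alpha=1$ if $f$ is absolutely continuous with $f'\in L_2$, in particular if the Fisher information is finite.

Omelka (2007) assumes that $f$ is bounded and uniformly continuous and that $\int_{-s}^s\omega^2=o(s^2)$. Since $\omega$ is subadditive, $\omega(s)^2\le(4/s)\int_0^s\omega^2$. His last condition is therefore equivalent to $\omega(s)^2=o(|s|)$, and it implies (F.2$_{1/2}$).

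**(X.1)** $\sum c_i=0$, $\ n^{-1}\sum c_i^2=1$ and $\sum\mathbf x_i=\mathbf 0$.

**(X.2)** $n^{-1}\sum|c_i|^r=O(1)$ for every $r>0$.

**(X.3$_q$)** There is a constant $K\ge1$ such that, for all unit vectors $\mathbf u$,
$$\frac1n\sum_i(\mathbf u^\top\mathbf x_i)^2\ge K^{-2},\qquad\frac1n\sum_i|\mathbf u^\top\mathbf x_i|^q\le K^q.$$

Condition (X.3$_q$) gives $|\mathbf x_i|_2\le Kn^{1/q}$, and hence $p=O(n^{2/q})$. For $q>2$ this whole range occurs: by Chevet's inequality, centered standard Gaussian designs with $p=O(n^{2/q})$ satisfy the condition with probability tending to one.

### 2.3 Theorems

**Theorem 2.1** *Let $M$ be fixed and assume (X.1), (X.2), (X.3$_4$), (F.1) and (F.2$_{1/2}$). Then*
$$\|Y_n-L_n\|_T=o_p(1)\tag{2.1}$$
*if and only if $p^2/n\to0$.*

**Theorem 2.2** *Assume (X.1), (X.2), (F.1) and one of the following:*

(a) *$M=O(1)$, (X.3$_4$), and (F.2$_\alpha$) for some $\alpha>1/2$;*

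(b) *$M=O(n^{1/9})$, (X.3$_4$) and (F.2$_1$);*

(c) *$M=O(n^{1/6})$, (X.3$_5$) and (F.2$_1$).*

*Then (2.1) holds if and only if $\delta_n\to0$. If $\delta_n=O(1)$, then for all large $n$*
$$\kappa\Big(\frac{pM}{\sqrt n}\Big)^{1/2}\le\mathbf E\|Y_n-L_n\|_T\le C\Big(\frac{pM}{\sqrt n}\Big)^{1/2}.$$

The lower bounds come from the next theorem. It needs only $q>2$, so it also covers dimensions far beyond $\sqrt n$. It shows that neither a bias correction nor another choice of independent summands can move the thresholds.

**Theorem 2.3** *Assume (X.1), (X.2), (F.1) and (X.3$_q$) for some $q>2$. There is $\kappa>0$ such that, for all large $n$ and all Borel functions $g_1,\dots,g_n$,*
$$P\Big(\sup_{\mathbf t\in T}\Big|T_n(\mathbf t)-\sum_{i=1}^ng_i(e_i,\mathbf t)\Big|\ge\kappa\min(1,\sqrt{\delta_n})\Big)\ge\kappa .$$

**Corollary 2.1** *Assume (X.1), (X.2) and (F.1), and consider the expansion*
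$$\tilde S_n(\mathbf t)-\tilde S_n(\mathbf 0)+\frac{\gamma\mathbf t^\top}{\sqrt n}\sum_ic_i\mathbf x_i=L_n(\mathbf t)+o_p(1)\quad\text{uniformly in }\mathbf t\in T.\tag{2.2}$$

(i) *Let $M$ be fixed, let (X.3$_4$) hold and let $\omega(s)^2=o(|s|)$ as $s\to0$. Then (2.2) holds if and only if $p^2/n\to0$.*

(ii) *Let $M=A\sqrt p$ with a fixed $A\ge1$, and let (X.3$_5$) and (F.2$_1$) hold. Then each of (2.1) and (2.2) holds if and only if $p^3/n\to0$.*

For completeness we record what the method gives in fixed dimension. The conditions of Omelka (2007) on $f$ were already relaxed in Omelka (2006), and we claim no priority for the first half of the following statement.

**Theorem 2.4** *Let $p$ and $M$ be fixed. Assume (X.1), $\max_i|\mathbf x_i|_2=o(\sqrt n)$ and $n^{-1}\sum w_i|\mathbf x_i|_2^2=O(1)$. If $\int f^3<\infty$, then (2.1) holds. Conversely, if $Y_n(1)=O_p(1)$ for the design $p=1$, $c_i=x_i=(-1)^i$, $n$ even, then $\int f^3<\infty$.*

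### 2.4 Preliminaries

Put $\chi(z,d)=\mathbb I\{z\ge d\}-\mathbb I\{z\ge0\}$, which vanishes for $|z|>|d|$. Then $T_n=n^{-1}\sum_{i\ne j}c_i\chi(e_i-e_j,d_{ij})$. Following Omelka (2007), write $Y_n=Y_n^{(1)}+Y_n^{(2)}$, where the projection $Y_n^{(1)}$ is the centered version of
$$\frac1n\sum_{i,j}c_{ij}[F(e_i-d_{ij})-F(e_i)].$$
By (X.1), $n^{-1}\sum_jc_{ij}d_{ij}=c_id_i+n^{-1}\sum_jc_jd_j$. Hence $Q_n=Y_n^{(1)}-L_n$ is the centered version of
$$\frac1n\sum_{i,j}c_{ij}\,r(e_i,d_{ij}),\qquad r(y,d)=\int_0^d[f(y)-f(y-s)]\,ds.\tag{2.3}$$

Besides symmetrization, contraction and Dudley's entropy bound, we use the following known results.

**(P1)** (Chernoff) If $X$ is a sum of independent $[0,1]$-valued variables and $x\ge6\mathbf EX$, then $P(X\ge x)\le2^{-x}$.

**(P2)** (Dudley 1978; van der Vaart and Wellner 1996, Sect. 2.6) If $g$ is fixed and $v$ runs through a $p$-dimensional linear space of functions, the sets $\{g\ge v\}$ have VC dimension at most $p$. A class of VC dimension at most $p$ has at most $\binom{R+p}p$ traces on $R$ points. A class of functions with pseudodimension at most $p$ and envelope $G$ satisfies $\log N(\varepsilon\|G\|_{L_2(\mu)},L_2(\mu))\le Cp\log(2/\varepsilon)$ for $0<\varepsilon\le1$.

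**(P3)** (Hanson–Wright; see Rudelson and Vershynin 2013) For every matrix $D$,
$$P(|\boldsymbol\sigma^\top D\boldsymbol\sigma-\operatorname{tr}D|>x)\le2\exp\{-\kappa\min(x^2/\|D\|_F^2,\ x/\|D\|_{op})\}.$$

**(P4)** (Talagrand 1993) If $|\mathbf v_l-\mathbf v_{l'}|_2\ge a$ for $1\le l<l'\le N$ and $|\mathbf v_l|_\infty\le a'$ for all $l$, then $\mathbf E\max_l\boldsymbol\sigma^\top\mathbf v_l\ge\kappa\min(a\sqrt{\log N},\,a^2/a')$.

**(P5)** (de la Peña and Giné 1999, Sect. 3.2) A chaos $X=\sum_{i\ne j}\sigma_i\sigma_ja_{ij}$ with coefficients in a normed space satisfies $\mathbf E\|X\|^2\le C(\mathbf E\|X\|)^2$. Hence $P(\|X\|\ge\frac12\mathbf E\|X\|)\ge\kappa$.

The shifts $d_i$ are typically of size $h$, but (X.3$_q$) only guarantees
$$|d_i|\le b:=Khn^{1/q}.$$
We therefore work with the scales $\tau_k=2^kh$, $0\le k\le k_n$, where $k_n$ is the least $k$ with $\tau_k\ge2b$. We set $\tau_{-1}=0$. Let $J_0(\mathbf t)=\{1,\dots,n\}$, and let $J_k(\mathbf t)=\{i:|d_i(\mathbf t)|>\tau_k/4\}$ for $k\ge1$. Then
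$$|d_{ij}(\mathbf t)|>\tau_{k-1}\ \Longrightarrow\ i\in J_k(\mathbf t)\text{ or }j\in J_k(\mathbf t).\tag{2.4}$$
By the Markov and Hölder inequalities, for every fixed $\theta\in(0,1)$,
$$\frac1n\sum_{i\in J_k(\mathbf t)}w_i\le C2^{-qk\theta}.\tag{2.5}$$
The next lemma gives a similar bound inside a random subsample, simultaneously for all $\mathbf t$ and without dependence on $p$.

**Lemma 2.1** *Assume (X.1), (X.2) and (X.3$_q$) with $q\ge4$, and fix $\theta\in(0,1)$. Let $\eta_1,\dots,\eta_n$ be independent $[0,1]$-valued variables with $\mathbf E\eta_i\le\pi$, where $\pi\ge n^{-1/2}$. For each $k\le k_n$, with probability at least $1-Cn^{-10}$,*
$$\sup_{\mathbf t\in T}\sum_{i\in J_k(\mathbf t)}w_i\eta_i\le Cn\pi\,\nu_k(\pi)^\theta,\qquad\nu_k(\pi)=2^{-qk}+\frac{4^{-k}n^{2/q}}{n\pi}\le2.$$

*Proof* For fixed $r$, (X.2) gives $\max_iw_i^r=O(n^{1/4})$. By (P1), $\sum w_i^r\eta_i\le Cn\pi$ with the stated probability. This settles $k=0$. By Hölder's inequality with a large $r$, it remains to prove the bound for $k\ge1$ and every $\theta$, with the weights $w_i$ omitted.

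We may assume $\eta_i\in\{0,1\}$. Indeed, given $\eta$, draw independent Bernoulli$(\eta_i)$ variables $\eta_i^*$. If $\sum_J\eta_i\ge x\ge8$ for some set $J$, then by Chebyshev's inequality $\sum_J\eta_i^*\ge x/2$ with conditional probability at least $1/2$.

We use the perceptron argument of Novikoff (1962), applied to covering numbers as in Zhang (2002), followed by a sample compression bound (cf. Floyd and Warmuth 1995). Put $S=\{i:\eta_i=1\}$, $\mathbf z_i=h\mathbf x_i$, $\mathbf u=\mathbf t/M$ and $\lambda=\tau_k/8$. Thus $d_i=\mathbf u^\top\mathbf z_i$ and $|\mathbf z_i|_2\le b$.

Start from $\mathbf v=\mathbf 0$. As long as some $i\in S$ has $|(\mathbf u-\mathbf v)^\top\mathbf z_i|>\lambda$, add $\pm\lambda b^{-2}\mathbf z_i$ to $\mathbf v$, with the sign of $(\mathbf u-\mathbf v)^\top\mathbf z_i$. Each step reduces $|\mathbf u-\mathbf v|_2^2$ by at least $\lambda^2/b^2$. The procedure therefore stops after at most $N=\lceil b^2/\lambda^2\rceil\asymp4^{-k}n^{2/q}$ steps. At the end $|\mathbf v|_2\le2$ and $\mathbf v=\lambda b^{-2}\sum a_i\mathbf z_i$, where $\mathbf a\in\mathbb Z^n$ is supported in $S$ and $|\mathbf a|_1\le N$. Moreover,
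$$J_k(\mathbf t)\cap S\subset J(\mathbf a):=\{i:|\mathbf v^\top\mathbf z_i|>\lambda\},\qquad|J(\mathbf a)|\le Cn2^{-qk}.$$

Now fix a vector $\mathbf a$ with $|\mathbf a|_1\le N$, $|\mathbf v|_2\le2$ and $j$ nonzero entries. Its support lies in $S$ with probability at most $\pi^j$. Independently of this, $S$ contains $x$ or more further points of $J(\mathbf a)$ with probability at most $2^{-x}$, provided $x\ge Cn\pi2^{-qk}$. Summing over $\mathbf a$ gives
$$P\Big(\sup_{\mathbf t}|J_k(\mathbf t)\cap S|\ge N+x\Big)\le2^{-x}\sum_{j\le N}\binom nj\binom Nj(2\pi)^j\le2^{-x}\Big\{3e\Big(1+\frac{n\pi}N\Big)\Big\}^N.$$
Here we used $\binom Nj2^j\le3^N$ and $\binom nj\pi^j\le(1+n\pi/N)^NN^j/j!$. So, with the stated probability, the supremum is at most
$$C\{n\pi2^{-qk}+N\log(2+n\pi/N)+\log n\}.$$
Since $1\le N\le Cn\pi$ and $n\pi\ge\sqrt n$, the last two terms are at most $CN^\theta(n\pi)^{1-\theta}$. ∎

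In Sections 3 and 4 we apply this lemma $O(n\log n)$ times, to processes that are bounded by $Cn^2$. The exceptional events contribute $O(n^{-6})$ to the expectations, and we omit this term.

## 3 The linearity of the process $Y_n^{(1)}$

**Lemma 3.1** *Let $\psi_{ij}$ be absolutely continuous functions on $\mathbb R$ with $\psi_{ij}(0)=0$ and total variation at most $G_{ij}$. Suppose that $n^{-1}\sum_{i,j}G_{ij}^2\le H^2$ and $\sup_{\mathbf t}n^{-1}\sum_{i,j}\psi_{ij}(d_{ij})^2\le R^2$, where $0<R\le H$. Then*
$$\mathbf E\Big\|\frac1n\sum_{i,j}\sigma_i\psi_{ij}(d_{ij})\Big\|_T\le CR\sqrt{p\log(2H/R)}.$$

*Proof* Write $\psi_{ij}$ as a difference of two nondecreasing functions bounded by $G_{ij}$. The arrays $(d_{ij}(\mathbf t))$ lie in a linear space of dimension at most $p$, and nondecreasing transformations of the coordinates do not increase pseudodimension. By (P2), the arrays $(\psi_{ij}(d_{ij}))$ have $\varepsilon$-entropy at most $Cp\log(2H/\varepsilon)$ in the norm $(n^{-1}\sum a_{ij}^2)^{1/2}$. By the Cauchy–Schwarz inequality, the process is sub-Gaussian for this norm. Dudley's integral over $(0,R)$ gives the claim. ∎

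**Proposition 3.1** *Assume (X.1), (X.2), (X.3$_q$), (F.1) and (F.2$_\alpha$), with $q\ge4$, $q>2+2\alpha$ and $h=O(1)$.*

(i) *For every $\varepsilon>0$, $\ \mathbf E\|Q_n\|_T\le C\sqrt p\,(Mh^\alpha+n^\varepsilon b^{\alpha+1/2})$.*

(ii) *If $\alpha=1/2$, $q=4$, $M$ is fixed and $\delta_n\le1$, then $\mathbf E\|Q_n\|_T\le C\delta_n^{1/6}$.*

*Proof* In (2.3) we have $r=\sum_{k=0}^{k_n}r_k$, where
$$r_k(y,d)=\int_0^d\mathbb I\{\tau_{k-1}<|s|\le\tau_k\}[f(y)-f(y-s)]\,ds.$$
The total variation of $r_k(y,\cdot)$ is at most $G_k(y)=\int_{|s|\le\tau_k}|f(y)-f(y-s)|\,ds$, and
$$\mathbf EG_k(e_1)^2\le C\tau_k^{2+2\alpha},\qquad G_k\le C\tau_k^{\alpha+1/2}.\tag{3.1}$$
The first bound follows from the Cauchy–Schwarz inequality. For $\alpha=1/2$, the second follows from (F.1). For $\alpha>1/2$, it follows from the embedding $B^\alpha_{2,\infty}(\mathbb R)\subset C^{\alpha-1/2}(\mathbb R)$, on taking the Hölder continuous version of $f$.

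For a Borel set $B$, let $Q_{k,B}$ be the centered version of $n^{-1}\sum_{i,j}c_{ij}r_k(e_i,d_{ij})\mathbb I\{e_i\in B\}$. Suppose that $G_k\le\lambda$ on $B$ and that $\pi\ge\max\{n^{-1/2},\lambda^{-2}\mathbf EG_k(e_1)^2\}$. Put $\eta_i=\lambda^{-2}G_k(e_i)^2\mathbb I\{e_i\in B\}$. By (2.4), (2.5) and Lemma 2.1, outside the exceptional event,
$$\frac1n\sum_{i,j}w_iw_j\eta_i\le Cn\pi,\qquad\sup_{\mathbf t}\frac1n\sum_{i,j}w_iw_j\eta_i\mathbb I\{|d_{ij}|>\tau_{k-1}\}\le Cn\pi\nu_k(\pi)^\theta.\tag{3.2}$$
Symmetrize, and apply Lemma 3.1 conditionally on the errors, with $H^2=Cn\pi\lambda^2$ and $R=H\min\{1,\nu_k(\pi)^{\theta/2}\}$. The logarithm is absorbed by a small change of $\theta$. Hence, for every fixed $\theta\in(0,1)$,
$$\mathbf E\|Q_{k,B}\|_T\le C\lambda\sqrt{pn\pi}\;\nu_k(\pi)^{\theta/2}.\tag{3.3}$$

(i) Take $B=\mathbb R$, $\lambda=C\tau_k^{\alpha+1/2}$ and $\pi=C\tau_k$. The second term of $\nu_k(\pi)$ is of order $b^2/(n\tau_k^3)$, which is at least $\kappa n^{-2}$. So (3.3) is at most
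$$C\sqrt p\,\{Mh^\alpha2^{(2+2\alpha-q\theta)k/2}+n^{1-\theta}b\,\tau_k^{\alpha-1/2}\}.$$
Choose $\theta$ close to one and sum over $k$, using $\tau_k\le4b$ and $k_n=O(\log n)$.

(ii) Take $\lambda=2^{-k/4}\tau_k$, $B=\{G_k\le\lambda\}$, $\pi=C2^{k/2}\tau_k$ and $\theta=13/14$. Then $\nu_k(\pi)^\theta\le C2^{-13k/4}$, and (3.3) gives
$$\mathbf E\|Q_{k,B}\|_T\le C\sqrt{\delta_n}\,2^{-k/8}.$$

For the complement $B^c$ we have two bounds. First, (3.3) with the $\lambda$ and $\pi$ of part (i) gives $\mathbf E\|Q_{k,B^c}\|_T\le C\sqrt{\delta_n}\,2^{3k/2}$.

Second, $P(e_i\notin B)\le\pi=C2^{k/2}\tau_k$ by (3.1), so (3.2) also holds for $\eta_i=\mathbb I\{e_i\notin B\}$. Bounding each summand by its absolute value, with $|r_k|\le C\tau_k$ and $|c_{ij}|\le w_iw_j$, we get
$$\mathbf E\|Q_{k,B^c}\|_T\le C\tau_kn\pi\nu_k(\pi)^\theta\le C2^{-3k/4}.$$
Finally, $\sum_k\min(\sqrt{\delta_n}\,2^{3k/2},2^{-3k/4})\le C\delta_n^{1/6}$. ∎

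## 4 The order of $Y_n^{(2)}$

**Proposition 4.1** *Assume (X.1), (X.2), (X.3$_4$), (F.1) and $\delta_n=O(1)$. Then $\mathbf E\|Y_n^{(2)}\|_T\le C\sqrt{\delta_n}$.*

Only pairs of nearly equal errors contribute to $Y_n^{(2)}$. After symmetrization, the matrix of the process is therefore nearly block diagonal. We exploit this by chaining in a metric that takes the maximum over at most $p$ blocks.

### 4.1 Symmetrization

We have $Y_n^{(2)}=\sum_{i\ne j}g_{ij}(e_i,e_j)$, where $g_{ij}(y,y')$ is $n^{-1}c_i\chi(y-y',d_{ij})$ centered in each argument. This sum is four times the average of $\sum_{i\in A,j\notin A}g_{ij}(e_i,e_j)$ over all $A\subset\{1,\dots,n\}$. For a given $A$ we may replace $e_j$ by $e_j'$, $j\notin A$, without changing the law. The result is a conditional expectation of $\sum_{i\ne j}g_{ij}(e_i,e_j')$. Jensen's inequality and symmetrization in each of the two samples give the standard bound
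$$\mathbf E\|Y_n^{(2)}\|_T\le16\,\mathbf E\Big\|\frac1n\sum_{i\ne j}\sigma_i\sigma_j'c_i\,\chi(e_i-e_j',d_{ij})\Big\|_T.\tag{4.1}$$

### 4.2 An entropy inequality

For $m=1$ the following lemma is due to Dudley (1978). The proof combines the halving argument of learning theory with a count of sample allocations, a device used in multi-distribution learning (Zhang et al. 2023).

**Lemma 4.1** *Let $\mu_1,\dots,\mu_m$, $m\le p$, be measures of mass at most one on a finite set. Let $\mathcal A$ be a class of $N$ subsets with VC dimension at most $p$, and let $0<\varepsilon\le1$. If $\max_l\mu_l(A\triangle A')>\varepsilon$ for all distinct $A,A'\in\mathcal A$, then $\log N\le Cp\log(2/\varepsilon)$.*

*Proof* We may assume that the $\mu_l$ are probability measures. Draw independently an infinite i.i.d. sequence from each of them. For $A\in\mathcal A$, run the following procedure, starting from $\mathcal V=\mathcal A$. If
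$$\frac1{|\mathcal V|}\sum_{B\in\mathcal V}\mu_l(A\triangle B)\le\frac\varepsilon2\quad\text{for all }l,$$
then stop. Otherwise take the first $l$ for which this fails, and the next unused point of the $l$th sequence. Delete from $\mathcal V$ the sets that disagree with $A$ at this point, and repeat.

Each step multiplies the conditional mean of $|\mathcal V|$ by at most $1-\varepsilon/2$, and $A$ is never deleted. Put $R=\lceil(2/\varepsilon)\log(2N)\rceil$. The probability of making $R$ or more steps is then at most $N(1-\varepsilon/2)^R\le1/2$. Fix a realization of the sequences for which at least $N/2$ sets $A$ need fewer than $R$ steps.

By the stopping rule and the triangle inequality, distinct sets $A$ end with distinct classes $\mathcal V$. The final class is determined by the numbers of points used from the $m$ sequences and by the trace of $A$ on these points. Hence
$$\frac N2\le\binom{R+m}m\binom{R+p}p\le\{e(1+R/p)\}^{2p}.$$
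For $x=p^{-1}\log(2N)$ this gives $x\le C+2\log(2/\varepsilon)+2\log(1+x)$, and the claim follows. ∎

### 4.3 Chaining and the maximal inequality

Condition on the two samples. Let $\mathcal S$ be a set of pairs $i\ne j$ with $|e_i-e_j'|\le\tau$. Let $I_1,\dots,I_m$, $m\le p$, be consecutive intervals of length at least $\tau$ that partition $\mathbb R$. Put
$$a_{ij}(\mathbf t)=\frac{c_i}n\chi(e_i-e_j',d_{ij})\mathbb I\{(i,j)\in\mathcal S\},\qquad\rho(\mathbf t,\mathbf s)^2=\max_l\sum_{i:\,e_i\in I_l}\sum_j[a_{ij}(\mathbf t)-a_{ij}(\mathbf s)]^2.$$
Let $\mu_l$ give mass $c_i^2/n^2$ to each $(i,j)\in\mathcal S$ with $e_i\in I_l$.

**Lemma 4.2** *If every $\mu_l$ has mass at most $H^2$ and $\sup_{\mathbf t}\rho(\mathbf t,\mathbf 0)\le R$, where $0<R\le H$, then*
$$\mathbf E_\sigma\|\boldsymbol\sigma^\top a(\cdot)\boldsymbol\sigma'\|_T\le CpR\log(2H/R).$$

*Proof* Group the rows and columns of $D=a(\mathbf t)-a(\mathbf s)$ according to the intervals containing $e_i$ and $e_j'$. Then $D$ is block tridiagonal, and each row of blocks has Frobenius norm at most $\rho(\mathbf t,\mathbf s)$. Therefore
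$$\|D\|_F\le\sqrt p\,\rho(\mathbf t,\mathbf s),\qquad\|D\|_{op}\le3\rho(\mathbf t,\mathbf s).$$
By (P3), the largest of $N$ increments over $\rho$-distances at most $\varepsilon$ has mean at most $C\varepsilon\{\sqrt{p\log(2N)}+\log(2N)\}$.

Next, $\rho(\mathbf t,\mathbf s)^2=\max_l\mu_l(A_{\mathbf t}\triangle A_{\mathbf s})$, where $A_{\mathbf t}=\{(i,j):e_i-e_j'\ge d_{ij}(\mathbf t)\}$. By (P2) and Lemma 4.1, $\log N(\varepsilon,T,\rho)\le Cp\log(2H/\varepsilon)$. There are finitely many matrices $a(\mathbf t)$, and $a(\mathbf 0)=0$. Chaining along $2^{-j}R$-nets therefore bounds the mean by $C\sum_{j\ge0}2^{-j}Rp\log(2^{j+1}H/R)$. ∎

*Proof of Proposition 4.1* Use the scales of Section 2.4 with $q=4$. Split the sum in (4.1) according to
$$\mathcal S_k=\{(i,j):i\ne j,\ \tau_{k-1}<|e_i-e_j'|\le\tau_k\},\qquad0\le k\le k_n.$$
Almost surely no other pair contributes.

Fix $k$ and write $\tau=\tau_k$. Let $m$ be the largest integer in $[1,p]$ with $m\|f\|_\infty\tau\le1$, or $m=1$ if there is none. Choose the intervals $I_l$ with $F$-probability $1/m$ each. They have length at least $\tau$, and
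$$1/m\le\pi:=C(1/p+\tau),$$
where we take $C\ge1$.

Apply Lemma 2.1 with index $0$, conditionally on $e_i$ or on $e_j'$. Outside the exceptional events, for all $i$ and all $j$ respectively,
$$\sum_j\mathbb I\{|e_i-e_j'|\le\tau\}\le Cn\tau,\qquad\sum_iw_i\mathbb I\{|e_i-e_j'|\le\tau\}\le Cn\tau.\tag{4.2}$$
In the same way $\sum_iw_i\mathbb I\{e_i\in I_l\}\le Cn\pi$ for all $l$. So we may take $H^2=C\pi\tau$.

By (2.4), a nonzero entry $a_{ij}(\mathbf t)$ has $i\in J_k(\mathbf t)$ or $j\in J_k(\mathbf t)$. Thus (4.2) and Lemma 2.1 give, for all $\mathbf t\in T$,
$$\rho(\mathbf t,\mathbf 0)^2\le\frac{C\tau}n\max_l\Big[\sum_{i\in J_k(\mathbf t)}w_i\mathbb I\{e_i\in I_l\}+\sum_{j\in J_k(\mathbf t)}\mathbb I\{e_j'\in I_{l-1}\cup I_l\cup I_{l+1}\}\Big]\le C\pi\tau\,\nu_k(\pi)^\theta.$$
Since $\pi\ge2^kn^{-1/2}$, we have $\nu_k(\pi)\le2\cdot8^{-k}$. With $\theta=5/6$ and a large enough constant in $H$, we may take $R=2^{-5k/4}H$. Also,
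$$pH\le C(\sqrt{p\tau}+p\tau)\le C2^k\sqrt{\delta_n}.$$
By Lemma 4.2, the set $\mathcal S_k$ contributes at most $C(k+1)2^{-k/4}\sqrt{\delta_n}$, which is summable in $k$. ∎

## 5 The lower bound and the proofs of the theorems

### 5.1 Proof of Theorem 2.3

Let $h_0$ be a small constant, specified below. Shrinking the ball or setting coordinates of $\mathbf t$ to zero only decreases the supremum. Replace $h$ by $\min(h,h_0)$, and then $p$ by $\min(p,\lfloor1/h\rfloor)$. This changes $\min(1,ph)$ by at most a constant factor. So we may assume
$$n^{-1/2}\le h\le h_0,\qquad p\le1/h\le\sqrt n\le nh.\tag{5.1}$$
Put $N=\max(2,\lfloor e^{\kappa_0p}\rfloor)$ with a small constant $\kappa_0\le\log2$. By a volume comparison, $T$ contains a set $T_0$ of $N$ points at mutual distances at least $M/2$.

*Step 1: removing the additive terms.* Assign each index to $A$ or to $B$ by an independent fair coin. Let $\xi_i$ consist of $e_i$, $e_i'$ and the coin of $i$.

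Let $V(\boldsymbol\sigma_A,\boldsymbol\sigma_B)$ be the process $T_n-\sum g_i$, computed from the sample that uses $e_i$ if $\sigma_i=1$ and $e_i'$ otherwise. Almost surely, on $T_0$,
$$V(\boldsymbol\sigma_A,\boldsymbol\sigma_B)-V(-\boldsymbol\sigma_A,\boldsymbol\sigma_B)-V(\boldsymbol\sigma_A,-\boldsymbol\sigma_B)+V(-\boldsymbol\sigma_A,-\boldsymbol\sigma_B)=\sum_{i\in A,\,j\in B}\sigma_i\sigma_ja_{ij}(\mathbf t),$$
where now
$$a_{ij}=\frac{c_{ij}}n\big[\chi(e_i-e_j,d_{ij})-\chi(e_i'-e_j,d_{ij})-\chi(e_i-e_j',d_{ij})+\chi(e_i'-e_j',d_{ij})\big].$$
Each of the four processes on the left has the law of $T_n-\sum g_i$. By (P5), it suffices to show that, with $\xi$-probability tending to one,
$$\mathbf E_\sigma\max_{\mathbf t\in T_0}|\boldsymbol\sigma_A^\top a(\mathbf t)\boldsymbol\sigma_B|\ge\kappa\sqrt{ph}.\tag{5.2}$$

*Step 2: good pairs.* Fix distinct $\mathbf t,\mathbf s\in T_0$, and put $z_i=d_i(\mathbf t-\mathbf s)/h$ and $z_{ij}=z_i-z_j$. By (X.1) and (X.3$_q$),
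$$\frac1{n^2}\sum_{i,j}c_{ij}^2z_{ij}^2=\frac2n\sum_iw_iz_i^2+4\Big(\frac1n\sum_ic_iz_i\Big)^2\ge\frac1{2K^2}.$$
For a fixed $r\in(2,q)$, Hölder's inequality gives $n^{-2}\sum|c_{ij}z_{ij}|^r\le C$. By the Paley–Zygmund inequality, $|c_{ij}z_{ij}|\ge\kappa$ for a fixed positive fraction of the pairs. Markov's inequality then yields constants $L,\kappa$, independent of $\mathbf t$, $\mathbf s$ and $h_0$, such that at least $\kappa n^2$ pairs satisfy
$$|c_i|,|c_j|\le L,\qquad|d_{ij}(\mathbf t)|,|d_{ij}(\mathbf s)|\le Lh,\qquad|c_{ij}|\ge\kappa,\qquad|d_{ij}(\mathbf t-\mathbf s)|\ge\kappa h.$$
Call these pairs good.

*Step 3: localization.* Divide $\mathbb R$ into cells of length $4Lh$. Let $\bar a_{ij}=a_{ij}$ if $|c_i|,|c_j|\le L$ and $e_i,e_j$ lie in the same cell, and let $\bar a_{ij}=0$ otherwise.

Replacing $a$ by $\bar a$ does not increase the left side of (5.2). To see this, multiply each $\sigma_i$ by an independent sign attached to the cell of $e_i$. Then use Jensen's inequality to average over the cell signs and over the $\sigma_i$ with $|c_i|>L$.

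By (P1), with probability tending to one every $e_i$ has at most $Cnh$ errors within distance $4Lh$. The entries of $\bar a(\mathbf t)$ are bounded by $C/n$. On this event, therefore,
$$\|\bar a(\mathbf t)\|_{op}\le Ch,\qquad\max_i\sum_j\bar a_{ij}(\mathbf t)^2\le Ch/n.\tag{5.3}$$

*Step 4: separation of the matrices.* For a good pair, let $E_{ij}$ be the event that

- $i\in A$ and $j\in B$;
- $e_j$ lies in the union $\Gamma$ of the middle halves of the cells;
- $e_i-e_j$ lies strictly between $d_{ij}(\mathbf t)$ and $d_{ij}(\mathbf s)$;
- the other three differences in $a_{ij}$ exceed $Lh$ in absolute value.

On $E_{ij}$ we have $|\bar a_{ij}(\mathbf t)-\bar a_{ij}(\mathbf s)|\ge\kappa/n$.

As $h\to0$, $\int_\Gamma f(y)f(y+z)\,dy\to\gamma/2$ uniformly in $|z|\le Lh$. This holds because $\omega(z)\to0$ and the indicator of $\Gamma$ converges weakly to $1/2$. Given $e_i$ and $e_j$, the last requirement has probability at least $1-6Lh\|f\|_\infty$. Hence $P(E_{ij})\ge\kappa h$ for all sufficiently small $h_0$, with $\kappa$ independent of $h_0$.

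Let $U$ be the number of good pairs for which $E_{ij}$ occurs, so that $\mathbf EU\ge\kappa n^2h$. As in Hoeffding (1963), split the ordered pairs into $2n$ classes, each consisting of disjoint pairs. The events within a class are independent, so Hölder's inequality gives
$$\mathbf Ee^{-U/(2n)}\le\exp\{-(1-e^{-1})\mathbf EU/(2n)\}.$$
Consequently $P(U\le\mathbf EU/2)\le e^{-\kappa nh}$. For small $\kappa_0$, (5.1) and a union bound show that, with probability tending to one,
$$\|\bar a(\mathbf t)-\bar a(\mathbf s)\|_F^2\ge\kappa h\quad\text{for all distinct }\mathbf t,\mathbf s\in T_0.\tag{5.4}$$

*Step 5: minoration.* Fix $\xi$ satisfying (5.3) and (5.4), and put $\mathbf v(\mathbf t)=\bar a(\mathbf t)\boldsymbol\sigma_B$. Apply (P3) to $D^\top D$, where $D=\bar a(\mathbf t)-\bar a(\mathbf s)$. It shows that $|\mathbf v(\mathbf t)-\mathbf v(\mathbf s)|_2^2\ge\kappa h$ for all distinct $\mathbf t,\mathbf s\in T_0$, except with probability $2N^2e^{-\kappa/h}$. By (5.1), this probability is at most $1/4$ when $\kappa_0$ and $h_0$ are small.

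By Hoeffding's inequality, (5.3) and $p\le\sqrt n$, with probability at least $3/4$,
$$\max_{\mathbf t\in T_0}|\mathbf v(\mathbf t)|_\infty\le C\sqrt{h(p+\log n)/n}\le C\sqrt{h/p}.$$
On the intersection of the two events, apply (P4) to $\boldsymbol\sigma_A$. Since $\log N\ge\kappa p$, this proves (5.2). ∎

### 5.2 The remaining proofs

*Proof of Theorem 2.1* We have $Y_n-L_n=Q_n+Y_n^{(2)}$, so sufficiency follows from Propositions 3.1(ii) and 4.1. Necessity follows from Theorem 2.3, because $\mathbf ET_n+L_n$ has the form $\sum g_i(e_i,\mathbf t)$. ∎

*Proof of Theorem 2.2* Theorem 2.3 gives the lower bound and the necessity of $\delta_n\to0$. By Propositions 3.1(i) and 4.1, the upper bound holds if $Mh^\alpha+n^\varepsilon b^{\alpha+1/2}=O(\sqrt h)$ for some $\varepsilon>0$. This means that
$$M^{1+2\alpha}n^{1/2-\alpha}+M^{2\alpha}n^{(1+2\alpha)/q-\alpha+2\varepsilon}=O(1).$$
Since $\omega$ is bounded, (F.2$_\alpha$) remains true when $\alpha$ is decreased. In case (a), take $q=4$ and $\alpha\in(1/2,1)$. In case (b), take $q=4$ and $\alpha=0.95$. In case (c), take $q=5$ and $\alpha=1$. In each case $q>2+2\alpha$, and the display holds for small $\varepsilon$. ∎

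*Proof of Corollary 2.1* Necessity follows from Theorem 2.3. The density of $e_1-e_2$ is $\gamma-\omega^2/2$, so, as in Antille (1976) and Omelka (2007),
$$\mathbf ET_n(\mathbf t)+\gamma\sum_ic_id_i=\frac1{2n}\sum_{i,j}c_i\int_0^{d_{ij}}\omega(s)^2\,ds.$$
In (i) we have $b\to0$, and the right side is $o(1)\,n^{-1}\sum|c_i|d_{ij}^2=o(1)$. In (ii) it is bounded by $Cn^{-1}\sum|c_i||d_{ij}|^3\le CM^3/\sqrt n$, by Hölder's inequality, and this tends to zero if $p^3/n\to0$. Now apply Theorems 2.1 and 2.2(c). ∎

*Proof of Theorem 2.4* Put $s_{ij}=h|\mathbf x_i-\mathbf x_j|_2$ and $\tau=\max s_{ij}$, so that $\tau\to0$. Use (4.1) and Lemma 4.2, with $m=1$, $R=H$ and $\mathcal S=\{i\ne j:|e_i-e_j'|\le\tau\}$. For any density $f$ this gives
$$\mathbf E\|Y_n^{(2)}\|_T\le Cp\,P(|e_1-e_2|\le\tau)^{1/2}\to0.$$
In (2.3), the integral may be restricted to $|s|\le s_{ij}$. By Hölder's inequality, $\mathbf E[f(e_1)-f(e_1-s)]^2\le\|f\|_3\|f-f(\cdot-s)\|_3^2$. Symmetrization and Lemma 3.1 with $R=H$ therefore yield
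$$(\mathbf E\|Q_n\|_T)^2\le Cp\,\|f\|_3\sup_{|s|\le\tau}\|f-f(\cdot-s)\|_3^2\cdot\frac1n\sum_{i,j}w_iw_js_{ij}^2.$$
The last factor is bounded, and translation is continuous in $L_3$. This proves (2.1).

For the converse, put $s=2/\sqrt n$ and $U_i=|F(e_i-c_is)-F(e_i)|$. Then $Y_n^{(1)}(1)=-\sum(U_i-\mathbf EU_i)$ is $O_p(1)$. Its summands are independent and uniformly bounded, so by the central limit theorem its variance must stay bounded. Hence $\mathbf E(U_1-U_3)^2=O(s^2)$. Since $U_i/s\to f(e_i)$ almost surely, Fatou's lemma gives $\mathbf E[f(e_1)-f(e_3)]^2<\infty$. Thus $\int f^3<\infty$. ∎

## 6 Applications

In this section we assume $n^{-1}\sum\mathbf x_i\mathbf x_i^\top=\mathbf I_p$ and take $c_i=x_{il}$, the $l$th column of the design. We also assume (X.1), (X.2), (X.3$_5$), (F.1), (F.2$_1$) and $p^3/n\to0$. Let $\mathbf u_l$ be the $l$th unit vector, and put
$$\hat{\mathbf t}=\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta),\qquad\mathbf W_n=\frac1{\sqrt n}\sum_i(x_{il}\mathbf x_i+\mathbf u_l)(f(e_i)-\gamma).$$
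For fixed $p$, the two results below are in Omelka (2007, Sect. 5).

### 6.1 Second-order representation of $\hat\beta_l$

**Theorem 6.1** *Under the assumptions of this section, $\hat{\mathbf t}^\top\mathbf W_n=O_p(p)$ and*
$$\sqrt n(\hat\beta_l-\beta_l)=\frac{\tilde S_n(\mathbf 0)}{\gamma\sqrt n}-\frac{\hat{\mathbf t}^\top\mathbf W_n}{\gamma\sqrt n}+o_p\Big(\frac1{\sqrt n}\Big).$$

*Proof* The vector $\hat{\mathbf t}$ minimizes the convex function
$$D_n(\mathbf t)=\frac1n\sum_{i<j}(|e_i-e_j-d_{ij}|-|e_i-e_j|).$$
Take $M=A\sqrt p$. Then $b\to0$, and $e_1-e_2$ has the symmetric density $\gamma-\omega^2/2$. So $\mathbf ED_n(\mathbf t)\ge\gamma M^2/2$ for $|\mathbf t|_2=M$ and large $n$.

Split the pairs into $n$ classes of disjoint pairs. Symmetrization and contraction within each class give $\mathbf E\|D_n-\mathbf ED_n\|_T\le CM\sqrt p$. By convexity, $\limsup_nP(|\hat{\mathbf t}|_2\ge A\sqrt p)\le C/A$, with $C$ independent of $A$. Also $\mathbf E|\mathbf W_n|_2^2=O(p)$, which proves the first claim.

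Almost surely, at most $p^2$ pairs of residuals are tied at any $\mathbf t$. Indeed, a forest of $p+1$ ties would force $p+1$ differences $e_i-e_j$, which have a joint density, into a fixed subspace of dimension at most $p$. Hence, uniformly in $\mathbf t\in\mathbb R^p$,
$$\tilde S_n(\mathbf t)=\frac1{2n}\sum_{i<j}c_{ij}\operatorname{sign}(e_i-e_j-d_{ij})+O\Big(\frac{p^2\max_i|c_i|}n\Big),\tag{6.1}$$
and the error is $o(1)$ by (X.2). The subgradient condition in the coordinate $t_l$ now gives $\tilde S_n(\hat{\mathbf t})=o(1)$. It remains to substitute $\hat{\mathbf t}$ into (2.2), which Corollary 2.1(ii) permits. ∎

### 6.2 Length of the confidence interval for $\beta_l$

Fix $z>0$ and put
$$s^-=\sup\{s:\tilde S_n(\hat{\mathbf t}+s\mathbf u_l)>z\sqrt{n/12}\},\qquad s^+=\inf\{s:\tilde S_n(\hat{\mathbf t}+s\mathbf u_l)<-z\sqrt{n/12}\}.$$
The confidence interval of Omelka (2007) has the endpoints $b_l^\pm=\hat\beta_l+s^\pm/\sqrt n$.

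**Theorem 6.2** *Under the assumptions of this section, $P(b_l^-\le\beta_l\le b_l^+)\to2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function. Moreover, with $A_{nl}^2=n^{-1}\sum x_{il}^4+3$,*
$$\frac{\sqrt n}{A_{nl}}\Big[\frac{\sqrt3\,\gamma}z\sqrt n\,(b_l^+-b_l^-)-1\Big]\xrightarrow{d}N\Big(0,\frac{\int f^3-\gamma^2}{\gamma^2}\Big).$$

*Proof* By (2.2), uniformly for bounded $s$,
$$\tilde S_n(\hat{\mathbf t}+s\mathbf u_l)=-s(\gamma\sqrt n+W_{nl})+o_p(1).$$
By (6.1), the left side is within $o(1)$ of a nonincreasing function of $s$. Since $W_{nl}=O_p(1)$, it follows that
$$s^\pm=\pm\frac z{\sqrt{12}\,\gamma}\Big(1-\frac{W_{nl}}{\gamma\sqrt n}\Big)+o_p(n^{-1/2}).$$
The coverage statement follows from Theorem 6.1 and the classical limit $\tilde S_n(\mathbf 0)/\sqrt n\xrightarrow{d}N(0,1/12)$. The limit law of the length follows from Lyapunov's theorem applied to $W_{nl}=n^{-1/2}\sum(x_{il}^2+1)(f(e_i)-\gamma)$. ∎
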